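\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,parskip}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{procedure}{Procedure}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\Zobs}{Z^{\textup{obs}}}

\title{\bfseries Exact inference for the gains from regrouping\\ in group formation experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Could a school or a firm do better by arranging the same people into different groups? We determine how much gain a single group formation experiment can certify, assuming only that a group's outcome depends on its members alone. There is no exposure mapping, and outcomes need not be bounded. The sharp lower bound on the value of the best grouping is the smallest mean of an additive model whose outcomes stochastically dominate the observed ones. We construct a lower confidence bound that is valid in finite samples and converges to this value. With $K$ groups of size $m\ge3$ and bounded outcomes, its error has order $K^{-1/m}$, and we show that this rate is minimax. For pairs it is minimax up to a logarithmic factor. We also give an exact permutation test of the hypothesis that peer effects are zero-sum. Finally, for completely randomized groups we give a regrouping rule that never loses in expectation, and that gains whenever a gain can be certified.
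\end{abstract}

\section{Introduction}

Much of the policy interest in peer effects comes from the hope of raising outcomes without adding resources, by changing who is placed with whom. The existence of peer effects does not settle whether this is possible. In the linear-in-means model with equal group sizes, one group's gain is another's loss (Hoxby and Weingarth, 2005). Fitting a richer model has its own risks. Carrell, Sacerdote and West (2013) designed squadrons from estimated nonlinear peer effects, and the students they meant to help did worse.

Basse, Ding, Feller and Toulis (2024) showed that experiments with randomly formed groups admit exact permutation tests of whether peers matter. Their hypotheses are stated through an exposure mapping, and their tests use focal units whose missing outcomes can be imputed under the null. They point out that the exposure mapping is not justified by the randomization. In this paper, we use their designs to ask how much could be gained by regrouping, and we drop the exposure mapping.

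The question has two difficulties. The hypothesis that regrouping cannot change the total allows everyone to be affected by their peers, so no individual outcome can be imputed. In addition, the best grouping consists almost entirely of groups that were never formed, and their outcomes could be arbitrarily bad.

Our first contribution is an exact test that replaces focal units by \emph{blocks}, which are unions of realized groups. If peer effects are zero-sum, the total of a block is the same however the block is divided. This gives an ordinary two-sample permutation test, and a closed-form lower confidence bound on the gain.

Our second and main contribution is the sharp bound. Let $F_t$ be the outcome distribution of randomly formed groups with composition $t$. We define a functional $\Lambda(F)$ and prove that:
\begin{itemize}
\item an explicit lower confidence bound for the value of the best grouping is valid for every finite population and converges to $\Lambda(F)$;
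\item no valid bound can asymptotically exceed $\Lambda(F)$, except with its nominal error probability;
\item with $K$ groups of size $m$, the minimax rate is $K^{-1/m}$ in designs that contain a homogeneous composition, up to a factor $\sqrt{\log K}$ when $m=2$.
\end{itemize}
The certified gain is zero exactly when the $F_t$ are the distributions of sums of independent individual contributions. It can therefore be positive when mean outcomes are linear in composition, and even when no attribute is recorded. If half of all randomly formed pairs succeed at a task, then in a large population some pairing has a success rate of at least $2-\sqrt2\approx0.586$, and this number cannot be improved.

Our third contribution is a way to collect part of the gain. After a completely randomized experiment, match the groups two by two, and exchange one member with a probability that decreases linearly in their combined outcome. The expected gain is at least a constant times the squared distance of the potential outcomes from additivity.

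Our work draws on three literatures. The first studies reallocation on \emph{observed} attributes. Bhattacharya (2009) estimates the best allocation by a linear program in mean outcomes. Graham, Imbens and Ridder (2014) estimate average reallocation effects, and Li et al.\ (2019) study optimal assignment under an exposure mapping. Hazard and Kitagawa (2025) prove regret bounds for matching policies with bounded costs; see also Chen and You (2026). Our $\Lambda(F)$ is never below the value of Bhattacharya's program and can exceed it. Work on unobserved types imposes a production model and uses repeated collaborations (Bonhomme, 2021; Johari et al., 2018; Eichhorn, Banerjee and Kempe, 2022). We observe each person once.

The second literature is design-based inference under interference. Conditional randomization tests are due to Aronow (2012), Athey, Eckles and Imbens (2018), and Basse, Feller and Toulis (2019). Fu, Samii and Wang (2026) allow arbitrary interference within random groups and give asymptotic inference for marginalized treatment effects. Our one-sided bounds are close in spirit to those of Caughey et al.\ (2023) for the largest individual treatment effect.

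The third is extremal combinatorics. Alon et al.\ (2012) and \L uczak, Mieczkowska and \v Sileikis (2016) relate fractional matchings in hypergraphs to tail probabilities of independent sums. That relation is the population version of our bound for a binary outcome with no attributes. We extend it to real outcomes and several compositions, and add the inference and its optimal rate. Other borrowed tools are credited where we use them.

\section{Setup and framework}

\subsection{From peer effects to regrouping}

We use two running examples.

\begin{example}\label{ex:room}
Students with low (L) or high (H) preparation are paired at random. A quarter of the rooms are LL, half are LH, and a quarter are HH. The outcome of a room is the sum of its two grade point averages. Could another pairing raise the average grade?
\end{example}

\begin{example}\label{ex:team}
Workers are divided at random into teams of size $m$, and each team succeeds or fails. Nothing else is recorded. Could other teams succeed more often?
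\end{example}

\subsection{Notation and setup}

There are $N=mK$ units, to be divided into $K\ge2$ groups of size $m\ge2$. Unit $i$ has an attribute $A_i$ taking one of $d$ values, and $N_a\geq1$ units have attribute $a$. The \emph{composition} of a group is the vector $t=(t_a)$ that counts its members by attribute.

The realized partition $\Zobs$ is uniform among partitions with $n_t\ge1$ groups of each composition $t$ in a set $\T$. This is the stratified design of Basse et al.\ (2024). It also covers complete randomization, after conditioning on the counts $n_t$. Equivalently, each seat in each group is reserved for one attribute, and units are seated at random within attributes. Write
\[
\tau=|\T|,\qquad \rho_t=n_t/K,\qquad \rho=\min_t\rho_t,\qquad n=\rho K .
\]
Then $\tau\le1/\rho$ and $d\le m/\rho$. In Sections 3 and 4, limits are taken as $K\to\infty$ with $m$, $\T$ and the $\rho_t$ fixed.

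A group is \emph{admissible} if its composition is in $\T$. A partition is admissible if all its groups are; its counts may differ from $(n_t)$.

\subsection{Assumptions and targets}

\begin{assumption}\label{as}
The potential outcome of unit $i$ is a real number $Y_i(S)$ that depends only on the group $S$ containing $i$.
\end{assumption}

Outcomes may depend on the identities of peers in any way. Let $f(S)=\sum_{i\in S}Y_i(S)$, and call $f$ the \emph{schedule}. The realized value and the best value are
\[
\bar Y=\frac1K\sum_{S\in\Zobs}f(S),\qquad V(f)=\max_{Z\text{ admissible}}\frac1K\sum_{S\in Z}f(S).
\]
The \emph{gain from regrouping} is $V(f)-\bar Y$. The \emph{zero-sum hypothesis} is
\[
H_0:\ \sum_{S\in Z}f(S)\text{ is the same for all admissible }Z .
\]
It holds if $f$ is \emph{additive}, that is, if $f(S)=\theta(S):=\sum_{i\in S}\theta_i$ for some vector $\theta$. The linear-in-means model with unit-level errors is additive.

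\begin{definition}
A statistic $L$ is a \emph{valid} lower bound at level $\alpha\in(0,1)$ if $P\{L\le V(f)\}\ge1-\alpha$ for every fixed table of potential outcomes. It may use the attributes, the partition, all observed individual outcomes, and external randomization.
\end{definition}

A valid bound remains valid if the planner may also form inadmissible groups. There is no useful upper bound: raising the outcome of one randomly chosen admissible group can make $V$ arbitrarily large, while changing the data with probability tending to zero.

Let $H_t$ be the distribution function of $f(S)$ over all groups of composition $t$. Let $\hat F_t$ be its counterpart over the $n_t$ realized groups. Let $R$ be the range of the $K$ observed group outcomes.

Validity needs no sampling model. To describe accuracy, we use the following one.

\begin{definition}
The experiment \emph{samples from} $F=(F_t)$ if the table of potential outcomes is random and independent of $\Zobs$, and the following holds. In every admissible partition, the groups' vectors of individual outcomes, listed by attribute and then by index, are independent. The law of each vector depends only on the composition $t$, and its sum has distribution $F_t$.
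\end{definition}

This holds if units carry arbitrary latent characteristics, drawn independently from distributions that depend on their attributes, and outcomes are a common function of the members' characteristics.

\subsection{Toy example and sketch of key ideas}

Take 40 students in Example~\ref{ex:room}. Join each LL room to an HH room, and join the LH rooms two by two. This makes ten blocks, each with two L and two H students. Given who is in each block, the five segregated blocks are a random half of the ten. Under $H_0$ the block totals do not depend on which half was segregated. If every mixed block outscores every segregated block, the two-sided permutation $p$-value is $2/252$.

To see why more can be learned, take Example~\ref{ex:team} with pairs. Up to rounding, the value of the best pairing is the least total wage bill under which no pair produces more than its members earn. So the sum of two random wages must stochastically dominate the outcome of a random pair. A sum of two independent, identically distributed wages cannot equal a nondegenerate Bernoulli variable. The wage bill must therefore exceed the mean outcome, and the excess is a gain from regrouping.

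\section{A permutation test for zero-sum peer effects}

Fix two \emph{patterns}, numbered 0 and 1. Each is a list of compositions from $\T$, and the two lists have the same sum. In Example~\ref{ex:room} they are (LL, HH) and (LH, LH). Fix $J_0,J_1\ge1$ such that the design has enough groups for $J_0$ copies of pattern 0 and $J_1$ copies of pattern 1.

\begin{procedure}\label{pr:block}
Consider the observed partition $\Zobs$.
\begin{enumerate}
\item Using only compositions, assemble realized groups uniformly at random into disjoint blocks, $J_w$ of them with pattern $w$. Number the blocks in random order.
\item Let $W_j$ be the pattern and $T_j$ the total outcome of block $j$. Test $H_0$ by permuting $(W_j)$ with $(T_j)$ held fixed, using any statistic.
\item Let $\Phi_w$ be the empirical distribution function of the totals with pattern $w$. Let $k_\alpha$ be the $1-\alpha$ quantile of the two-sample Kolmogorov--Smirnov distance, for sample sizes $J_0,J_1$ without ties. Report
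\[
L_{\rm block}=\bar Y+\frac{J_0}K\int(\Phi_0-\Phi_1-k_\alpha)^+dy+\frac{J_1}K\int(\Phi_1-\Phi_0-k_\alpha)^+dy .
\]
\end{enumerate}
\end{procedure}

\begin{proposition}\label{prop:block}
The $p$-value in Step 2 is valid under $H_0$, and $L_{\rm block}$ is a valid lower bound at level $\alpha$.
\end{proposition}

This procedure is simple enough for small experiments. It is not sharp, since it finds nothing when the two patterns have the same outcome distribution.

\section{The sharp bound on the value of regrouping}

\subsection{Dominating additive models}

Let $G=(G_a)$ be distributions with finite means, one for each attribute. Write $G^{*t}$ for the distribution of a sum of independent draws, $t_a$ of them from $G_a$.

\begin{definition}
Let $F=(F_t)$ have finite means $\mu_t$. We call $G$ \emph{feasible} for $F$ if $G^{*t}(y)\le F_t(y)$ for all $y$ and all $t\in\T$. Define
\[
\Lambda(F)=\inf_{G\text{ feasible}}\ \sum_t\rho_t\mean(G^{*t}),\qquad \Gamma(F)=\Lambda(F)-\sum_t\rho_t\mu_t .
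\]
We call $F$ \emph{decomposable} if there is a $G$ with $F_t=G^{*t}$ for all $t$.
\end{definition}

We refer to the objective as the \emph{cost} of $G$. Since all groups have size $m$, $\Lambda$ commutes with increasing affine changes of the outcome scale. For comparison, the linear program in means has value
\[
\Lambda_0(F)=\max\Big\{\sum_t\nu_t\mu_t:\ \nu\ge0,\ \sum_t\nu_t\,t=\sum_t\rho_t\,t\Big\}.
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\sum_t\rho_t\mu_t\le\Lambda_0(F)\le\Lambda(F)<\infty$.
\item The infimum is attained, and $\Lambda$ is lower semicontinuous in the Wasserstein-1 distance. Moreover, $\Gamma(F)=0$ if and only if $F$ is decomposable.
\item Let $F$ and $F'$ be supported on $[0,1]$. If $F'_t(y)^{1/m}\le F_t(y)^{1/m}+\eta$ for all $t$ and $y$, then $\Lambda(F)\le\Lambda(F')+m\eta$.
\end{enumerate}
\end{lemma}

Part (c) follows from the Brunn--Minkowski inequality. It shows that distribution functions should be compared through their $m$th roots.

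\subsection{A lower bound for every schedule}

The next result involves no randomness. A \emph{circuit} is a nonzero integer vector $(c_t)$ with $\sum_tc_t\,t=0$, minimal support and coprime entries. Let $\kappa$ be $\tau$ times the largest $\ell_1$ norm of a circuit, or zero if there is none. It is bounded in terms of $m$ and $\rho$.

\begin{theorem}\label{thm:det}
Let $\eta\ge0$.
\begin{enumerate}[(a)]
\item Suppose that $f$ takes values in $[0,1]$, that $F$ is supported on $[0,1]$, and that $H_t^{1/m}\le F_t^{1/m}+\eta$ everywhere for all $t$. Then
\[
V(f)\ge\Lambda(F)-m\eta-m\Big(\frac m{2n}\Big)^{1/m}-\frac{2\sqrt{dN}+d+\tau+\kappa}K .
\]
\item Let $f$ be any real schedule. Suppose that the realized partition satisfies
\begin{equation}\label{eq:band}
H_t(y)^{1/m}\le\hat F_t(y)^{1/m}+\eta\quad\text{for all }t\text{ and }y .
\end{equation}
Then $V(f)\ge\Lambda(\hat F)-R\,\varepsilon(\eta)$, where
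\[
\varepsilon(\eta)=32m^4\rho^{-2}(\eta+K^{-1/m})+3m^2\kappa/K .
\]
\end{enumerate}
\end{theorem}

The main step in (a) shows that the least favorable schedules are monotone in a single latent ranking of the units within each attribute. For such schedules, fractional partitions can be rounded at small cost.

Part (b) needs only the \emph{observed} range. Unobserved groups may be arbitrarily bad, but under \eqref{eq:band} such groups are rare, and a planner can avoid them. This is why the obstacle of Bahadur and Savage (1956) to inference on unbounded means does not arise.

\subsection{Main result: a valid, sharp and rate-optimal confidence bound}

The randomization supplies \eqref{eq:band}. Set
\[
z_j=\sqrt{(m+1)\log\frac{\tau(j+1)(j+2)}\alpha},\qquad
\eta_\alpha=n^{-1/m}\max_{0\le j\le K}z_j\max(j,1)^{1/m-1/2}.
\]
Then $\eta_\alpha=O(r_K)$, where $r_K=K^{-1/m}$ for $m\ge3$ and $r_K=(\log K/K)^{1/2}$ for $m=2$.

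\begin{lemma}\label{lem:band}
For every schedule, \eqref{eq:band} holds with $\eta=\eta_\alpha$ with probability at least $1-\alpha$. So does the same statement with $H$ and $\hat F$ interchanged. If the experiment samples from $F$, both statements also hold with $F$ in place of $H$.
\end{lemma}

\begin{procedure}\label{pr:sharp}
Consider the observed partition $\Zobs$.
\begin{enumerate}
\item Compute the empirical distributions $\hat F_t$ and the range $R$.
\item Report $L=\max\{\bar Y,\ \Lambda(\hat F)-R\,\varepsilon(\eta_\alpha)\}$, and reject $H_0$ if $L>\bar Y$.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(0,1)$, and let $L'$ be any valid lower bound at level $\alpha$.
\begin{enumerate}[(a)]
\item \emph{Validity.} $L$ is a valid lower bound at level $\alpha$.
\item \emph{Attainment.} If the experiment samples from $F$ supported on $[0,1]$, then
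\[
P\{L\ge\Lambda(F)-Cr_K\}\ge1-\beta ,
\]
where $C$ depends only on $m,\rho,\alpha,\beta$. The same holds for a fixed schedule in $[0,1]$, with $H$ in place of $F$. If instead the $F_t$ only have finite absolute moments of order $m+1$, then $L\to\Lambda(F)$ in probability.
\item \emph{Sharpness.} If the experiment samples from $F$ with finite means, then $\limsup P\{L'>\Lambda(F)+\epsilon\}\le\alpha$ for every $\epsilon>0$. If $F$ is supported on $[0,1]$, then for all $x>0$,
\[
P\{L'>\Lambda(F)+xK^{-1/2}\}\le\alpha+e^{-2x^2/m}.
\]
\item \emph{Optimal rate.} Suppose that some composition in $\T$ consists of a single attribute. There is $c>0$, depending only on $m,\rho,\beta$, with the following property. For all large $K$, some experiment that samples from an $F$ supported on $[0,1]$ has
\[
P\{L'\le\Lambda(F)-cK^{-1/m}\}\ge1-\alpha-\beta .
\]
\end{enumerate}
\end{theorem}

The proof of (d) uses only schedules in $[0,1]$. For $m\ge3$, protection against unbounded outcomes therefore costs nothing in the rate. The slow rate has a simple cause. A set containing a fraction $K^{-1/m}$ of the units can affect the best value by that amount through groups lying entirely inside it, and the experiment may contain no such group.

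\begin{corollary}\label{cor}
Suppose that the experiment samples from $F$ with finite absolute moments of order $m+1$. If $F$ is decomposable, no level-$\alpha$ test of $H_0$ has power above $\alpha$. Otherwise, the test in Procedure~\ref{pr:sharp} has level $\alpha$ and power tending to one.
\end{corollary}

\begin{remark}[Computation]
Rescale the observed outcomes to $[0,1]$. By the proof of Lemma~\ref{lem:basic}(c), each $G_a$ can be taken to be a translate of a shape supported on $[0,1]$. Rounding the shapes upward to a grid of mesh $1/k$, in both values and probabilities, adds at most $2m/k$ to the cost. This leaves at most $4^{dk}$ choices. For each, the best translations solve a linear program in $d$ variables. Thus $\Lambda(\hat F)$ can be computed to within $2m/k$ by a search whose size does not depend on $K$.
\end{remark}

\section{A regrouping rule that does not lose in expectation}

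Theorem~\ref{thm:main} certifies that a better partition exists, but it does not name one. We now show that part of the gain can be collected. In this section $\Zobs$ is uniform over all partitions into groups of size $m$, every group is allowed, $f$ takes values in $[0,1]$, and $K\ge4$ is even.

\begin{procedure}\label{pr:rule}
Consider the observed partition $\Zobs$.
\begin{enumerate}
\item Match the $K$ groups two by two at random.
\item In each match $(S,S')$, choose one member of each group at random. Exchange them with probability $1-T/2$, where $T=f(S)+f(S')$.
\end{enumerate}
\end{procedure}

Let $\Delta(f)$ be the expected change in the average group outcome, taken over the design and the rule. Let $e(f)^2=\min_\theta\E\{f(S)-\theta(S)\}^2$, where $S$ is a uniformly random group.

\begin{theorem}\label{thm:rule}
\begin{enumerate}[(a)]
\item For every schedule in $[0,1]$,
\[
\Delta(f)\ge\frac8{9m}\,e(f)^2 .
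\]
In particular, $\Delta(f)>0$ unless all partitions have the same total.
\item Take a sequence of such schedules with $K\to\infty$. Suppose that the shares $N_a/N$ have positive limits, and that $H_t\to F_t$ weakly for every composition $t$. If $F$ is not decomposable, then $\liminf\Delta(f)>0$.
\end{enumerate}
\end{theorem}

The same condition thus governs detection and improvement. If $F$ is decomposable, the data could have come from an additive schedule, under which no rule gains anything. If it is not, a gain can be certified and one fixed rule collects a positive part of it.

\section{Examples}

\paragraph{Roommates.} In Example~\ref{ex:room}, the program in means gives the gain $|\mu_{LL}+\mu_{HH}-2\mu_{LH}|/4$. When sampling from bounded $F$ with $J_0=J_1=K/4$, the block procedure certifies in the limit
\[
\frac14\int\big|F_{LL}*F_{HH}-F_{LH}*F_{LH}\big|\,dy ,
\]
which is at least as large. By Theorem~\ref{thm:main}(c), $\Gamma(F)$ is at least as large again.

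If the $F_t$ are normal with a common variance $v$, then $\Lambda=\Lambda_0$. To see this, take $G_a$ normal with variance $v/m$, centered at the dual solution of the program in means. In contrast, $\Gamma(F)>0$ whenever the variances of the $F_t$ are not linear in $t$, even if all the means agree.

\paragraph{Teams.} In Example~\ref{ex:team}, let $p$ be the success rate of random teams. Feasibility means that the contributions are nonnegative and that their sum reaches 1 with probability at least $p$. For independent, identically distributed nonnegative variables with mean $x\le1/m$, the largest such probability is $\max\{1-(1-x)^m,(mx)^m\}$. This is due to Hoeffding and Shrikhande (1955) for $m=2$ and to \L uczak et al.\ (2016) for $m=3$; see Chi, Sun and Wang (2026) for larger $m$. Hence, for $m=2,3$,
\[
\Lambda=\min\big\{p^{1/m},\ m\big(1-(1-p)^{1/m}\big)\big\}.
\]
At $p=1/2$ this is $0.586$ for pairs and $0.619$ for triples. The program in means gives $0.5$.

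\section{Discussion}

We have found the largest gain from regrouping that a group formation experiment can certify, and the rate at which it can be certified. Several limitations remain.

First, the constants in Procedure~\ref{pr:sharp} are far too large for experiments of ordinary size, where Procedure~\ref{pr:block} is the one to use. One can avoid them by minimizing $V$ over all schedules that match the data and satisfy \eqref{eq:band} with $\eta=\eta_\alpha$. That bound is valid and never below $L$, but we have no efficient way to compute it. We also leave open the factor $\sqrt{\log K}$ for pairs.

Second, as in other randomization inference, potential outcomes are fixed, so $V$ counts any luck attached to a group. If the target is expected outcomes under arbitrary transient noise, every group of composition $t$ could have expectation $\mu_t$, and nothing beyond $\Lambda_0$ can be certified. Theorem~\ref{thm:rule}(a) does survive such noise. Its exchange probability is linear, so it applies to the expected schedule whenever observations lie in $[0,1]$ and are conditionally unbiased.

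Finally, we have assumed equal group sizes, finitely many attribute values, and no interference between groups. We do not determine the largest gain that an implementable rule can guarantee.

\section*{References}
{\small
Alon, N., P. Frankl, H. Huang, V. R\"odl, A. Ruci\'nski and B. Sudakov (2012). Large matchings in uniform hypergraphs and the conjectures of Erd\H os and Samuels. \emph{J. Combin. Theory Ser. A} 119.

Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. \emph{Sociol. Methods Res.} 41.

Arratia, R. and P. Baxendale (2015). Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. \emph{Probab. Theory Related Fields} 162.

Athey, S., D. Eckles and G. Imbens (2018). Exact $p$-values for network interference. \emph{JASA} 113.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

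Basse, G., P. Ding, A. Feller and P. Toulis (2024). Randomization tests for peer effects in group formation experiments. \emph{Econometrica} 92. arXiv:1904.02308.

Basse, G., A. Feller and P. Toulis (2019). Randomization tests of causal effects under interference. \emph{Biometrika} 106.

Bhattacharya, D. (2009). Inferring optimal peer assignment from experimental data. \emph{JASA} 104.

Bonhomme, S. (2021). Teams: heterogeneity, sorting, and complementarity. arXiv:2102.01802.

Carrell, S., B. Sacerdote and J. West (2013). From natural variation to optimal policy? The importance of endogenous peer group formation. \emph{Econometrica} 81.

Caughey, D., A. Dafoe, X. Li and L. Miratrix (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{JRSS B} 85.

Chen, Z. and Z. You (2026). Policy learning with network-shaping assignments. arXiv:2610.29221.

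Chi, C., S. Sun and Y. Wang (2026). A proof of the Erd\H os matching conjecture for large matchings via sharp tail probability for sums of i.i.d.\ nonnegative random variables. arXiv:2610.16203.

Eichhorn, M., S. Banerjee and D. Kempe (2022). Online team formation under different synergies. arXiv:2210.05795.

Fernandez de la Vega, W. and G. Lueker (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica} 1.

Frankl, P. (1987). The shifting technique in extremal set theory. In \emph{Surveys in Combinatorics}.

Fu, J., C. Samii and Y. Wang (2026). Inference for group interaction experiments. arXiv:2607.02385.

Ghosh, S. and L. Goldstein (2011). Concentration of measures via size-biased couplings. \emph{Probab. Theory Related Fields} 149.

Godsil, C. and K. Meagher (2016). \emph{Erd\H os--Ko--Rado Theorems: Algebraic Approaches}. Cambridge.

Graham, B., G. Imbens and G. Ridder (2014). Complementarity and aggregate implications of assortative matching: a nonparametric analysis. \emph{Quant. Econ.} 5.

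Hazard, Y. and T. Kitagawa (2025). Who with whom? Learning optimal matching policies. arXiv:2507.13567.

Hoeffding, W. and S. Shrikhande (1955). Bounds for the distribution function of a sum of independent, identically distributed random variables. \emph{Ann. Math. Statist.} 26.

Hoxby, C. and G. Weingarth (2005). Taking race out of the equation: school reassignment and the structure of peer effects. Working paper.

Johari, R., V. Kamble, A. Krishnaswamy and H. Li (2018). Exploration vs.\ exploitation in team formation. arXiv:1809.06937.

Li, X., P. Ding, Q. Lin, D. Yang and J. Liu (2019). Randomization inference for peer effects. \emph{JASA} 114.

\L uczak, T., K. Mieczkowska and M. \v Sileikis (2016). On maximal tail probability of sums of nonnegative, independent and identically distributed random variables. arXiv:1602.03547.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}.

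Stein, C. (1986). \emph{Approximate Computation of Expectations}. IMS.
}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:block}}

Let $B_j$ be the set of units in block $j$. By symmetry, the design and Step 1 can be generated in another order. First draw $W$ uniformly among vectors with $J_1$ ones. Then divide the seats of block $j$ according to pattern $W_j$, and seat all units at random within attributes. A block has the same number of seats for each attribute under either pattern. Hence $(B_j)$ is independent of $W$.

Let $M_j$ be the largest total over admissible partitions of $B_j$. It is a function of $B_j$, so $W$ is uniform given $(M_j)$. Repartitioning blocks gives an admissible partition of the whole population. Under $H_0$ this forces $T_j=M_j$, which proves the first claim. In general it gives
\[
M_j\ge T_j,\qquad K\{V(f)-\bar Y\}\ge\sum_j(M_j-T_j).
\]

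Let $\Psi_w$ be the empirical distribution function of the $M_j$ with $W_j=w$. Ties can only reduce the Kolmogorov--Smirnov distance, so $\sup|\Psi_0-\Psi_1|\le k_\alpha$ with probability at least $1-\alpha$. Also $\Psi_w\le\Phi_w$. On this event $\Psi_0\le\min(\Phi_0,\Phi_1+k_\alpha)$, and therefore
\[
\sum_{j:W_j=0}(M_j-T_j)=J_0\int(\Phi_0-\Psi_0)\,dy\ge J_0\int(\Phi_0-\Phi_1-k_\alpha)^+dy .
\]
Add the corresponding inequality for pattern 1. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

\textbf{Part (a).} Let $Y_t\sim F_t$. Taking every $G_a$ to be the law of $\sum_t|Y_t|$ is feasible, so $\Lambda<\infty$. For feasible $G$, the quantity $\mean(G^{*t})$ is linear in $t$ and at least $\mu_t$. So any $\nu$ allowed in $\Lambda_0$ satisfies
\[
\sum_t\nu_t\mu_t\le\sum_t\nu_t\mean(G^{*t})=\sum_t\rho_t\mean(G^{*t}).
\]
The choice $\nu_t=\rho_t$ gives the first inequality.

\textbf{Part (b).} Let $F^k\to F$ in Wasserstein-1 distance, and let $G^k$ be feasible for $F^k$ with costs converging to a finite limit. It suffices to find a feasible $G$ for $F$ whose cost is at most that limit.

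Let $X_t^k\sim(G^k)^{*t}$. The means $\E X^k_t$ are bounded below by dominance, and hence above because the costs are bounded. Translating the $G^k_a$ by a vector orthogonal to all $t\in\T$ changes no $X_t^k$. We may thus assume that the vector of means of $G^k$ lies in the span of $\T$, and then it is bounded.

By dominance, the negative parts of the $X_t^k$ are uniformly integrable in $k$. Let $\theta\sim G^k_a$ be a summand of $X^k_t$. Conditional Jensen gives
\[
\E\big(-x-\theta-\E(X_t^k-\theta)\big)^+\le\E(-x-X_t^k)^+\quad\text{for all }x .
\]
So the negative parts of the $G_a^k$ are uniformly integrable too. Their means are bounded, so the $G_a^k$ are tight. A subsequential weak limit $G$ is feasible for $F$, since weak limits preserve convolution and dominance. Fatou's lemma, applied to the positive parts, bounds its cost as required.

Taking $F^k=F$ proves attainment. If $\Gamma(F)=0$, an optimal $G^{*t}$ dominates $F_t$ and has the same mean, so they are equal. The converse is immediate.

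\textbf{Part (c).} Both values lie in $[0,1]$, so assume $0<\eta<1$. Let $G$ be feasible for $F'$. No $G^{*t}$ has mass below zero. Hence each $G_a$ has a finite lower endpoint $\ell_a$, and $\sum_at_a\ell_a\ge0$ for all $t$. Truncate $G_a$ from above at $\ell_a+1$. A sum with a truncated term is still at least 1, so feasibility is preserved and the cost does not rise.

Let $Q_a$ be the quantile function of $G_a$, extended by $Q_a(0)=\ell_a$ and $Q_a(u)=\ell_a+1$ for $u\ge1$. Let $\tilde G_a$ be the law of $Q_a(U+\eta)$, with $U$ uniform on $(0,1)$. Its mean exceeds that of $G_a$ by
\[
\int_1^{1+\eta}Q_a-\int_0^\eta Q_a\le\eta .
\]
So the cost rises by at most $m\eta$.

It remains to show that $\tilde G$ is feasible for $F$. Fix $y<1$ and a composition $t$ with attributes $a_1,\dots,a_m$. Define
\[
\mathcal D=\Big\{u\in[0,\infty)^m:\sum_kQ_{a_k}(u_k)\le y\Big\},\qquad
\tilde{\mathcal D}=\{u\in[0,\infty)^m:u+\eta\mathbf 1\in\mathcal D\}.
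\]
Both lie in $[0,1)^m$, and their volumes are $G^{*t}(y)$ and $\tilde G^{*t}(y)$. By monotonicity, $\tilde{\mathcal D}+[0,\eta]^m\subseteq\mathcal D$. If $\tilde{\mathcal D}$ is nonempty, the Brunn--Minkowski inequality gives
\[
\tilde G^{*t}(y)^{1/m}+\eta\le G^{*t}(y)^{1/m}\le F'_t(y)^{1/m}\le F_t(y)^{1/m}+\eta .
\]
If it is empty, $\tilde G^{*t}(y)=0$. For $y\ge1$ we have $F_t(y)=1$, and there is nothing to check. \qed

\subsection{Proof of Theorem~\ref{thm:det}(a)}

We start with a weighted form of the shifting technique (Frankl, 1987). Call $f$ \emph{monotone} if $f(S)\le f(S')$ whenever there is an attribute-preserving bijection $\varphi:S\to S'$ with $\varphi(i)\ge i$ for all $i$.

\begin{lemma}\label{lem:shift}
For every schedule $f$ there is a monotone schedule $f^*$ with the same distributions $H_t$ and with $V(f^*)\le V(f)$.
\end{lemma}

\begin{proof}
Take $i<j$ with $A_i=A_j$. For each $(m-1)$-set $S_0$ avoiding $i,j$ with $S_0+i$ admissible, give the smaller of $f(S_0+i)$ and $f(S_0+j)$ to $S_0+i$, and the larger to $S_0+j$. This preserves every $H_t$.

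A partition with $i$ and $j$ together keeps its value. Otherwise it has groups $S_0+i$ and $S_1+j$, whose new total is
\[
\min\{f(S_0+i),f(S_0+j)\}+\max\{f(S_1+i),f(S_1+j)\}.
\]
This is at most the larger of $f(S_0+i)+f(S_1+j)$ and $f(S_0+j)+f(S_1+i)$. These are the old totals without and with $i,j$ exchanged. So $V$ does not increase.

Whenever the operation changes $f$, it increases $\sum_Sf(S)\sum_{i\in S}i$. The values have finitely many arrangements, so we reach a schedule that no operation changes. In it, replacing a member by a higher-numbered nonmember with the same attribute never lowers the outcome. Given $S$ and $S'$ as in the definition, sort both within attributes. The $k$th member of $S'$ is at least the $k$th member of $S$. Replacing members one at a time, from the largest down, gives $f^*(S)\le f^*(S')$.
\end{proof}

By Lemma~\ref{lem:shift}, we may assume that $f$ is monotone.

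\textbf{Step 1: duality.} Extend $f$ by zero to multisets that have a composition in $\T$ and repeat a unit. Let $v$ be the maximum of $\sum_Sx_Sf(S)$ over weights $x\ge0$ on admissible sets and multisets, subject to each unit being covered exactly once, counting multiplicity. By linear programming duality, there is a vector $\theta$ with $\sum_i\theta_i=v$ and $\theta(S)\ge f(S)$ for all such $S$.

Let $G_a$ be the empirical distribution of $\theta_i$ among units with attribute $a$. Its cost is $v/K$. Draw $t_a$ units of each attribute $a$ with replacement, and let $\tilde H_t$ be the law of $f$ at the result. Then $G$ is feasible for $\tilde H$, so $v/K\ge\Lambda(\tilde H)$.

Since $N_a\ge t_an$, a repeat has probability at most $\sum_a\binom{t_a}2/N_a\le m/(2n)$. Given no repeat, the group is uniform. Thus $\tilde H_t\le H_t+m/(2n)$, and Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:dual}
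v/K\ge\Lambda(F)-m\eta-m\{m/(2n)\}^{1/m}.
\end{equation}

\textbf{Step 2: integer counts.} Let $x$ be optimal, and let $\nu_t$ be its total weight on composition $t$. Then $\sum_t(\nu_t-n_t)\,t=0$. Any such kernel vector is a nonnegative combination $\sum_j\lambda_jc^{(j)}$ of at most $\tau$ circuits that agree with it in sign in every coordinate (Rockafellar, 1969). Set
\[
n^*_t=n_t+\sum_j\lfloor\lambda_j\rfloor c_t^{(j)}.
\]
Each $n_t^*$ is an integer between $n_t$ and $\nu_t$. Also $\sum_tn^*_t\,t=(N_a)$ and $\sum_t|n_t^*-\nu_t|\le\kappa$.

\textbf{Step 3: rounding.} We use linear grouping (Fernandez de la Vega and Lueker, 1981). Let $b=\lceil\sqrt{N/d}\,\rceil$. List each attribute class from its highest index down, and cut it into consecutive bins of size $b$; the last may be smaller. There are $d$ top bins and at most $N/b$ other bins.

Remove from $x$ all multisets with repeats, which loses no value. Remove all groups that meet a top bin, which loses at most $db$. Scale down each composition whose weight exceeds $n_t^*$, which loses at most $\kappa$. What remains is a nonnegative weighting of admissible groups that avoid the top bins, and it satisfies
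\[
\sum_S|S\cap B|\,x_S\le b\ \text{ for each other bin }B,\qquad
\sum_{S\text{ of composition }t}x_S\le n_t^*\ \text{ for each }t .
\]
Maximize $\sum_Sx_Sf(S)$ under these constraints. A basic optimal solution has at most $N/b+\tau$ nonzero coordinates, so rounding it down loses at most $N/b+\tau$.

We now have a list of groups, possibly overlapping, that uses each non-top bin at most $b$ times. Replace the uses of each bin by distinct units of the bin just above it, which has exactly $b$ units. The new groups are disjoint and have the same compositions. By monotonicity their outcomes are no smaller.

At most $n_t^*$ of these groups have composition $t$. Since $\sum_tn_t^*\,t=(N_a)$, the remaining units can be placed in admissible groups, whose outcomes are nonnegative. Therefore
\[
KV(f)\ge v-db-\kappa-N/b-\tau\ge v-(2\sqrt{dN}+d+\tau+\kappa).
\]
Combine this with \eqref{eq:dual}. \qed

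\subsection{Proof of Theorem~\ref{thm:det}(b)}

If $R=0$, then $\Lambda(\hat F)=\bar Y\le V(f)$. Otherwise rescale so that the observed outcomes have minimum 0 and maximum 1. Put
\[
\delta=\eta+K^{-1/m},\qquad\sigma=\rho^2/(8m^3),\qquad D=m^2+1 .
\]
If $\delta>\sigma/(4m)$, then $\varepsilon(\eta)>1$, and the claim follows from $V\ge\bar Y\ge0$ and $\Lambda(\hat F)\le1$. So assume $\delta\le\sigma/(4m)$. This implies $m\eta/\sigma\le1/4$ and $\sigma K\ge1$.

\textbf{Step 1: leave a few groups as they are.} Call an admissible group \emph{harmful} if $f(S)<0$. By \eqref{eq:band}, at most a fraction $\eta^m$ of each composition is harmful. So there are at most $(m\eta K)^m$ harmful groups.

Call a unit \emph{fragile} if it lies in more than $(\sigma K)^{m-1}/(2D)$ harmful groups. The number of fragile units is at most
\[
2m^2D\,(m\eta/\sigma)^{m-1}\eta K\le2m^2(m^2+1)4^{1-m}\eta K\le12\eta K .
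\]
Freeze the $q\le12\eta K$ realized groups that contain a fragile unit. Primes will refer to the remaining population, with $K'=K-q$ groups and counts $n'_t\ge n_t-q$.

Let $\omega=mq/(\rho K)$. Then $\omega\le12m\eta/\rho\le1/2$, so $n_t'\ge\rho K/2$ and $K'\ge K/2$. A uniform group of composition $t$ contains a given unit with probability at most $1/n_t$. It thus meets a frozen group with probability at most $\omega$. Hence $H'_t\le H_t/(1-\omega)$, and
\[
(H_t')^{1/m}\le H_t^{1/m}+2\omega/m\le\hat F_t^{1/m}+25\eta/\rho .
\]

\textbf{Step 2: a bounded schedule.} On the remaining population, set $g(S)=-D$ for harmful $S$ and $g(S)=\min\{f(S),1\}$ otherwise. The distribution functions of $g$ also satisfy the last bound. Indeed, they equal $H'_t$ on $[0,1)$ and are at most $H'_t(0-)$ below zero, while $\hat F_t=0$ below zero and $\hat F_t=1$ from 1 on.

Apply part (a) on the interval $[-D,1]$, whose length is at most $1.5m^2$. Using $d\le m/\rho$ and $\tau\le1/\rho$, the three terms
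\[
m\{m/(2n')\}^{1/m},\qquad2\sqrt{dN'}/K',\qquad(d+\tau)/K'
\]
are each at most $3m\rho^{-1}K^{-1/m}$. Therefore
\begin{equation}\label{eq:g}
V'(g)\ge\Lambda'(\hat F)-1.5m^2\big(25m\delta/\rho+2\kappa/K\big),
\end{equation}
where $\Lambda'$ uses the weights $n'_t/K'$.

\textbf{Step 3: an optimal partition for $g$ has no harmful group.} Suppose that an optimal admissible partition $Z^*$ of the remaining population contains a harmful group $S=\{i_1,\dots,i_m\}$.

Each attribute has at least $\rho K/2$ remaining units, so it appears in at least $\rho K/(2m)$ groups of $Z^*$. For each $k$, some composition $t^{(k)}$ that includes $A_{i_k}$ therefore occurs at least $\rho^2K/(2m)=4m^2\sigma K$ times in $Z^*$. Let $s=\lceil\sigma K\rceil$, so that $m^2s+1\le4m^2\sigma K$. We can then choose $m^2$ disjoint collections $\mathcal C_{k,r}$, for $1\le k,r\le m$, each with $s$ groups of $Z^*\setminus\{S\}$ of composition $t^{(k)}$. Draw one group uniformly from each collection, independently.

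For each $k$, write the $m$ drawn groups as the rows of an $m\times m$ array, sorting each row by attribute and then by index. Each column has a single attribute. In the first row, replace the first entry with attribute $A_{i_k}$ by $i_k$, and call the displaced unit $j_k$. Regroup the array along its $m$ cyclic diagonals. Each diagonal meets every row and every column once, so it has composition $t^{(k)}$. Finally, form the group $\{j_1,\dots,j_m\}$, which has the composition of $S$. This replaces $m^2+1$ groups by $m^2+1$ admissible groups on the same units.

In each new group, the members other than the $i_k$ are independent and uniform on disjoint sets of size $s$. Since $i_k$ is not fragile, the group containing it is harmful with probability at most $1/(2D)$. Each other new group is harmful with probability at most $(m\eta K/s)^m\le4^{-m}$. Because
\[
m/(2D)+(m^2+1)4^{-m}<1,
\]
some draw produces no harmful group. For that draw, the new groups have total $g$-value at least 0. The old groups had total at most $m^2-D=-1$. This contradicts optimality.

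\textbf{Step 4: conclusion.} By Step 3, $f\ge g$ on an optimal partition for $g$. The frozen groups have nonnegative outcomes, so $KV(f)\ge K'V'(g)$.

Every $G$ feasible for $\hat F$ has $\mean(G^{*t})\ge0$, and $n_t'\ge\{1-q/(\rho K)\}n_t$. Since $\Lambda(\hat F)\le1$, this gives
\[
K'\Lambda'(\hat F)\ge K\{\Lambda(\hat F)-12\eta/\rho\}.
\]
With \eqref{eq:g}, we obtain $V(f)\ge\Lambda(\hat F)-39m^3\delta/\rho-3m^2\kappa/K\ge\Lambda(\hat F)-\varepsilon(\eta)$. \qed

\subsection{Proof of Lemma~\ref{lem:band}}

We use a bounded size-bias coupling (Ghosh and Goldstein, 2011; Arratia and Baxendale, 2015). Fix a nonempty family $\mathcal E$ of groups of composition $t$. Let $X$ count the realized groups in $\mathcal E$, let $\mu=\E X$, and put $c=m+1$. Let $S_1$ be the occupants of the first group of seats with composition $t$. By symmetry,
\[
\E(Xe^{sX})=\mu\,\E(e^{sX}\mid S_1\in\mathcal E).
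\]

Draw $S$ uniformly from $\mathcal E$, independently of the design. Exchange the units of $S_1\setminus S$ with those of $S\setminus S_1$, matching attributes by a rule that depends only on $S_1$ and $S$. The result has the law of the design given $S_1\in\mathcal E$. At most $c$ groups change, so the new count is at most $X+c$.

Thus $M(s)=\E e^{sX}$ satisfies $M'(s)\le\mu e^{cs}M(s)$ for $s\ge0$, and the reverse inequality for $s\le0$. Integration gives $\log M(s)\le\mu(e^{cs}-1)/c$ for all $s$. A binomial variable satisfies the same bound, which covers the sampling model. Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ now give
\begin{equation}\label{eq:tail}
\begin{aligned}
P(X\le x)&\le e^{-(\sqrt x-\sqrt\mu)^2/c}&&(0\le x\le\mu),\\
P(X\ge x)&\le e^{-(\sqrt x-\sqrt\mu)^2/c}&&(x\ge\mu).
\end{aligned}
\end{equation}
Note that $\sum_{j\ge0}e^{-z_j^2/c}=\alpha/\tau$.

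For the first band and $0\le j<n_t$, let $y_j$ be the least $y$ with $n_tH_t(y)\ge(\sqrt j+z_j)^2$, if there is one. By \eqref{eq:tail}, with probability at least $1-\alpha$ we have $n_t\hat F_t(y_j)>j$ for all such $t$ and $j$. On this event, $n_t\hat F_t(y)=j<n_t$ implies $n_tH_t(y)<(\sqrt j+z_j)^2$. By concavity, and because $z_0\ge1$,
\[
(\sqrt j+z_j)^{2/m}-j^{1/m}\le z_j\max(j,1)^{1/m-1/2}.
\]
This proves \eqref{eq:band}; the case $\hat F_t(y)=1$ is trivial.

For the reverse band and $j\le n_t$ with $\sqrt j>z_j$, consider the half-line
\[
I_j=\{y:n_tH_t(y)\le(\sqrt j-z_j)^2\}.
\]
The expected number of observations in $I_j$ is at most $(\sqrt j-z_j)^2$. By \eqref{eq:tail}, with probability at least $1-\alpha$ each $I_j$ contains fewer than $j$ observations, for all $t$. On this event, $n_t\hat F_t(y)=j\ge1$ implies $n_tH_t(y)\ge\{(\sqrt j-z_j)^+\}^2$. Finally,
\[
j^{1/m}-\{(\sqrt j-z_j)^+\}^{2/m}\le z_jj^{1/m-1/2}.
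\]
The case $\hat F_t(y)=0$ is trivial. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\textbf{Part (a).} Combine Lemma~\ref{lem:band}, Theorem~\ref{thm:det}(b) and $\bar Y\le V(f)$.

\textbf{Part (c).} We construct a least favorable experiment with the same law of the data. Let $G$ be optimal for $F$, and draw $\theta_i\sim G_{A_i}$ independently. For each admissible $S$ of composition $t$, draw an independent uniform variable $\zeta_S$ and set
\[
U_S=(1-\zeta_S)\,G^{*t}(\theta(S)-)+\zeta_S\,G^{*t}(\theta(S)),\qquad f(S)=F_t^{-1}(U_S).
\]
The variable $U_S$ is uniform, so $f(S)\sim F_t$. Since $U_S\le G^{*t}(\theta(S))\le F_t(\theta(S))$, we have $f(S)\le\theta(S)$ almost surely.

Divide $f(S)$ among the members using the original conditional law of the outcome vector given its sum, independently across groups. Disjoint groups are then independent, so the data have the original law.

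In this experiment $V(f)\le K^{-1}\sum_i\theta_i$, and the right side has mean $\Lambda(F)$. Validity, applied conditionally on the table, gives
\[
P\Big(L'>K^{-1}\sum_i\theta_i\Big)\le\alpha .
\]
The law of large numbers proves the first claim. If $F$ is supported on $[0,1]$, each $G_a$ can be taken to have range at most 1, as in the proof of Lemma~\ref{lem:basic}(c). Hoeffding's inequality then proves the second.

\textbf{Part (b).} In the bounded case, the reverse band at level $\beta$ and Lemma~\ref{lem:basic}(c) give $\Lambda(\hat F)\ge\Lambda(F)-m\eta_\beta$ with probability at least $1-\beta$. The same holds with $H$ for a fixed schedule. Since $R\le1$, the first two claims follow.

Under the moment condition, $R=O_P(K^{1/(m+1)})$, so $R\,\varepsilon(\eta_\alpha)\to0$ in probability for each $\alpha$. Also $\hat F\to F$ in Wasserstein-1 distance, in probability. Lemma~\ref{lem:basic}(b) gives $L\ge\Lambda(F)-o_P(1)$. Versions of $L$ at different levels differ by $o_P(1)$. Applying (c) to a version with arbitrarily small level gives $L\le\Lambda(F)+o_P(1)$.

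\textbf{Part (d).} Let $t^0$ consist only of attribute $a_0$, and put $\eta=\{\beta/(2K)\}^{1/m}$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(\eta)$ for units with attribute $a_0$, and set $\xi_i=0$ for the others. Define
\[
f_0(S)=-\xi(S),\qquad f_1(S)=-\min\{\xi(S),m-1\},
\]
with outcomes divided equally among members. The map $f\mapsto1+f/m$ puts both schedules in $[0,1]$ and only changes the constant $c$.

The two experiments give the same data unless a realized group has $\xi(S)=m$. This has probability at most $K\eta^m=\beta/2$. The schedule $f_0$ is additive, so $V(f_0)=\bar Y$. Validity under $f_0$ therefore implies that, under $f_1$,
\begin{equation}\label{eq:lecam}
P(L'\le\bar Y)\ge1-\alpha-\beta/2 .
\end{equation}

Let $F$ be the outcome distributions under $f_1$. We claim that $\Gamma(F)\ge\rho\eta/4$ for large $K$. Take a feasible $G$, and let $X,X_1,\dots,X_m$ be independent with $-X,-X_k\sim G_{a_0}$. Dominance for $t^0$ gives
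\[
X\le1-1/m\ \text{ almost surely},\qquad P\Big(\sum_kX_k>0\Big)\le m\eta .
\]
So $q=P(X>0)\le(m\eta)^{1/m}$. Put $\delta=1/(4m^2)$, and take $K$ large enough that this bound on $q$ is at most $\delta/m$. Let $-s$ be the lower $\delta$-quantile of $X$. Then $s\ge0$, $P(X\le-s)\ge\delta$ and $P(-s\le X\le0)\ge1-2\delta$.

Let $p=P\{X>(m-1)s\}$. The sum is positive if one term exceeds $(m-1)s$ and the others lie in $[-s,0]$. These $m$ events are disjoint, so
\[
m\eta\ge mp(1-2\delta)^{m-1}\ge mp\{1-1/(2m)\}.
\]
It follows that
\[
\E X\le-s\delta+(m-1)sq+(1-1/m)p\le(1-1/m)p\le\{1-1/(2m)\}\eta .
\]
Hence $\mean(G^{*t^0})\ge-m\eta+\eta/2$, while $\mu_{t^0}=-m\eta+\eta^m$. The difference is at least $\eta/4$ once $\eta\le1/4$. Every other composition contributes a nonnegative difference, which proves the claim.

Finally, $\bar Y$ has mean $\sum_t\rho_t\mu_t$ and variance at most $m\eta/K$. Since $K\eta\to\infty$, Chebyshev's inequality gives $\bar Y\le\Lambda(F)-\rho\eta/8$ with probability at least $1-\beta/2$ for large $K$. Combine this with \eqref{eq:lecam}. \qed

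\textbf{Proof of Corollary~\ref{cor}.} Suppose that $F_t=G^{*t}$ for all $t$. In the construction for part (c), $f(S)\le\theta(S)$ and the two sides have the same law. So they are equal almost surely. That experiment satisfies $H_0$ and has the same law of the data, which bounds the power by $\alpha$.

Under $H_0$ we have $V(f)=\bar Y$, so the test has level $\alpha$ by part (a). If $F$ is not decomposable, then $L-\bar Y\to\Gamma(F)>0$ in probability, by part (b) and Lemma~\ref{lem:basic}(b). \qed

\subsection{Proof of Theorem~\ref{thm:rule}}

\textbf{Part (a).} A match $(S,S')$ is a uniform pair of disjoint groups. Let $T'$ be its total after the proposed exchange. The exchange is an involution that preserves this distribution, so $(T,T')$ is an exchangeable pair in the sense of Stein (1986). Therefore
\[
\E\{(1-T/2)(T'-T)\}=\tfrac12\E\{T(T-T')\}=\tfrac14\E(T'-T)^2 .
\]
There are $K/2$ matches, so $\Delta(f)=\E(T'-T)^2/8$.

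Give functions on groups the inner product of the uniform distribution. Let $P_j$ average a function over the groups that differ from a given group in exactly $j$ members. Then
\[
\E T^2=2\langle f,(I+P_m)f\rangle,\qquad\E(TT')=2\langle f,(P_1+P_{m-1})f\rangle .
\]
Move from $S$ to a disjoint group, and then replace one member by a random outsider. The outsider is in $S$ with probability $1/(K-1)$. Hence $(K-1)P_mP_1=P_{m-1}+(K-2)P_m$, and so
\[
\Delta(f)=\tfrac12\big\langle f,(I-P_1)\{I+(K-1)P_m\}f\big\rangle .
\]

We use the spectra of the Johnson and Kneser graphs (Godsil and Meagher, 2016, Chapter 6). The functions on groups split into orthogonal spaces $\mathcal V_0,\dots,\mathcal V_m$, and $\mathcal V_0\oplus\mathcal V_1$ is the space of additive functions. On $\mathcal V_k$, the operators $I-P_1$ and $P_m$ act as the scalars
\[
\frac{k(N+1-k)}{m(N-m)}\qquad\text{and}\qquad(-1)^k\prod_{r=0}^{k-1}\frac{m-r}{N-m-r}.
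\]
Thus $(I-P_1)\{I+(K-1)P_m\}$ vanishes on $\mathcal V_0\oplus\mathcal V_1$. For $k\ge2$, its first factor is at least $2/m$. Its second factor is at least 1 for even $k$, and at least $1-(K-1)^{-2}\ge8/9$ for odd $k$. This proves the inequality. If $e(f)=0$, then $f$ is additive and all partitions have the same total.

\textbf{Part (b).} Let $\bar f$ be the mean of $f$, and let $\bar f_i$ be its mean over groups containing $i$. The best additive approximation preserves these means, which gives
\[
\theta_i=\frac{\bar f}m+\frac{N-1}{N-m}(\bar f_i-\bar f).
\]
In particular, $|\theta_i|\le3$.

Suppose that $e(f)\to0$ along a subsequence. Pass to a further subsequence on which the empirical distribution of $\theta_i$ within each attribute $a$ converges, say to $G_a$. Each composition has probability bounded away from zero. So, given composition $t$, the difference $f(S)-\theta(S)$ tends to zero in mean square. The conditional law of $\theta(S)$ tends to $G^{*t}$, because sampling a fixed number of units with and without replacement agree in the limit. Hence $F_t=G^{*t}$ for all $t$, contrary to assumption. Therefore $\liminf e(f)>0$, and part (a) completes the proof. \qed

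\end{document}
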